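# The memory cost of recursive density estimation for linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recursive kernel estimators of a twice differentiable density on $\mathbb R^d$ reach the pointwise mean square error $n^{-4/(d+4)}$ from strongly mixing data while storing one number. For linear time series, off-line estimators converge faster. We ask how much of this gain survives when the data are read once and only $B$ bits are kept. The coefficients of the series are known, the innovations have bounded density and bounded second moment, and only the marginal density is assumed smooth. For a first-order moving average, we prove that every one-pass procedure has worst-case error at least of order $(nB)^{-4/(d+4)}$ when $\log_2 n\le B\le n^{4/d}$. For $d=1$ and $B$ at least a large multiple of $\log n$, we find the exact order of the minimax risk for every causal invertible ARMA model. It is $n^{-4/5}$, $(nB)^{-4/5}+n^{-1}$ or $n^{-1}$, according as the moving average representation has one, two, or at least three nonzero coefficients.

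**Keywords:** data streams; density function; linear processes; memory constraints; minimax lower bound; recursive kernel estimators.

## 1 Introduction

A density estimator for a data stream has to work without storing the stream. Recursive kernel estimators do so in the most economical way: to estimate the density at a point, they keep only the current estimate. For independent observations this economy is cheap. The comparisons of Hall and Patil [10] and of Mokkadem, Pelletier and Slaoui [12] show that only a constant factor is lost against the Parzen–Rosenblatt estimator.

Aboubacar and El Machkouri [1] studied the Hall–Patil estimators for strongly mixing series. When the marginal density has bounded second derivatives, their Proposition 3 gives the mean square error $O(n^{-4/(d+4)})$, and they illustrate it on an AR(1) process. For such a process, however, the Parzen–Rosenblatt estimator is no longer the best off-line competitor. The marginal density of a linear process is a convolution, and convolutions can be estimated with mean square error of order $1/n$. This goes back to Frees [8]. It was developed for first-order moving averages by Saavedra and Cao [14], and for more general linear processes by Schick and Wefelmeyer [15, 16]. Their estimators combine all pairs of residuals, so they use the stored sample. It is therefore natural to ask whether the rate of [1] can be improved for linear processes while keeping the memory small.

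Inference with limited memory is surveyed in [3]. Quan and Lin [13] study the memory needed to estimate a whole regression function in one pass, and Wu, Wang and Deng [18] treat Gaussian means. The closest lower bounds concern collision probabilities and uniformity testing for independent streams [4, 5, 6], and the estimation of a correlation by two communicating parties [9]. We need a bound of a different kind, in which a very small signal is paired with a large unknown nuisance and the stream is far longer than the alphabet. To our knowledge, no memory lower bound was available for the marginal density of a linear process.

We answer the question for models with known coefficients. For a first-order moving average, in any dimension, no procedure with $n^{o(1)}$ bits improves the exponent $4/(d+4)$ in the worst case, although off-line estimators do. Recursion then costs a power of $n$. In dimension one, and above a logarithmic amount of memory, we obtain matching bounds with no logarithmic gap. A first-order moving average needs order $n^{1/4}$ bits to reach the error $1/n$. In contrast, $O(\log n)$ bits suffice for every causal invertible ARMA model with at least three nonzero moving average coefficients, including the AR(1) example of [1].

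Section 2 contains the model and the results. Section 3 isolates a finite problem that drives the lower bound. The lemmas are in Section 4 and the remaining proofs in Section 5.

## 2 Asymptotic results

### 2.1 Presentation of the model

Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d. random vectors in $\mathbb R^d$ with unknown density $g$. We observe $X_1,\dots,X_n$, where
$$X_t=\sum_{j\ge0}c_j\varepsilon_{t-j},\qquad c_0=1, \tag{2.1}$$
and the real coefficients $c_j$ are known. Let $r\in\{1,2,\dots,\infty\}$ be the number of nonzero coefficients. Thus $r=1$ means independent data, and $r=2$ means
$$X_t=\varepsilon_t+\rho\,\varepsilon_{t-q}\qquad\text{for some }\rho\ne0,\ q\ge1. \tag{2.2}$$
The density of $X_t$ is denoted by $f$. We estimate $f(x)$ at a fixed point $x$.

A *procedure with $B$ bits* has states $M_t\in\{0,1\}^B$, with $M_0$ fixed, and computes
$$M_t=\Phi_t(M_{t-1},X_t,\zeta)\quad(1\le t\le n),\qquad \hat f_n=\Phi_{n+1}(M_n,\zeta). \tag{2.3}$$
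Here $\zeta$ is a random seed independent of the data. The maps $\Phi_t$ are arbitrary measurable maps, which may depend on $n$ and on everything else except $g$. The clock, the seed and the computations within a step are free.

The estimator studied in [1], with weights $h_t^d$, bandwidths $h_t=t^{-1/(d+4)}$ and a bounded kernel $K$, is
$$f_n^{HP}(x)=\Big(\sum_{t\le n}h_t^d\Big)^{-1}\sum_{t\le n}K\Big(\frac{x-X_t}{h_t}\Big). \tag{2.4}$$
Rounding each summand to a multiple of $n^{-2}$ changes it by at most $1/n$ and makes it a procedure with $O(\log n)$ bits.

### 2.2 Assumptions and theoretical results

We work under two assumptions.

**(A1)** $\sum_j c_jz^j=D(z)/A(z)$, where $A$ and $D$ are real polynomials with $A(0)=D(0)=1$ and no zero in $\{|z|\le1\}$.

**(A2)** $g$ belongs to the class $\mathcal G$ of densities such that $\|g\|_\infty\le L$, $\mathbb E\|\varepsilon_0\|^2\le L$, and $f$ is twice differentiable with second partial derivatives bounded by $L$.

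Throughout, $L$ is fixed and larger than a constant depending only on $d$, $x$ and $(c_j)$. Assumption (A1) says that the series is a causal invertible ARMA process. In (2.2), it forces $|\rho|<1$.

These series satisfy the conditions imposed on the data in [1]. Conditioning on all innovations except $\varepsilon_0$ and $\varepsilon_i$ shows that $(X_0,X_i)$ has a density bounded by $L^2$ for $i\ge1$. Similarly $f\le L$, so $f$ is Lipschitz. The series is geometrically strongly mixing by [11], and (2.2) is $q$-dependent.

Define
$$\mathcal R_n(B)=\inf\ \sup_{g\in\mathcal G}\mathbb E\big[(\hat f_n-f(x))^2\big],$$
where the infimum is over all procedures with $B$ bits. The constants $c,C,C_0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,x,L$ and $(c_j)$. All statements are for $n$ larger than such a constant.

The first result records the off-line rate on $\mathcal G$. It uses the convolution estimator of [8, 14] and serves as a benchmark.

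**Proposition 1.** *Assume (A1), (A2) and $r=2$. If $B\ge C_0n\log n$, then $\mathcal R_n(B)\lesssim n^{-1}+n^{-8/(d+4)}$.*

The next two results improve on the rate of (2.4) with much less memory.

**Proposition 2.** *Assume (A1), (A2), $d=1$ and $r=2$. If $B\ge C_0\log n$, then $\mathcal R_n(B)\lesssim (nB)^{-4/5}+n^{-1}$.*

**Proposition 3.** *Assume (A1), (A2), $d=1$ and $r\ge3$. If $B\ge C_0\log n$, then $\mathcal R_n(B)\lesssim n^{-1}$.*

Our main result is the following lower bound.

**Theorem 1.** *Assume (A1), (A2) and $r=2$. For every $d\ge1$ and every $B$ with $\log_2n\le B\le n^{4/d}$,*
$$\mathcal R_n(B)\gtrsim (nB)^{-4/(d+4)}.$$

For the model (2.2), the bound $n^{-4/(d+4)}$ of [1] holds uniformly on $\mathcal G$, by $q$-dependence. Theorem 1 shows that, in the worst case, no other recursion with $O(\log n)$ bits gains more than a factor of order $(\log n)^{4/(d+4)}$ on it. Proposition 1 shows that the obstacle is memory and not a lack of information in the sample.

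In dimension one, the bounds match.

**Theorem 2.** *Assume (A1), (A2) and $d=1$. Uniformly in $B\ge C_0\log n$,*
$$\mathcal R_n(B)\asymp\begin{cases}n^{-4/5}&\text{if } r=1,\\ (nB)^{-4/5}+n^{-1}&\text{if } r=2,\\ n^{-1}&\text{if } r\ge3.\end{cases}$$

Informally, the last two cases differ for the following reason. The Fourier transform of $f$ is a product of $r$ square integrable factors, and a small memory can examine only a few frequencies at a time. An error on one factor is multiplied by the product of the others. For $r\ge3$ this product is integrable, and time can be shared among the frequencies at a bounded cost. For $r=2$ it need not be integrable.

The lower bounds remain true when the coefficients are unknown. The upper bounds use the coefficients, and we do not prove them otherwise. For $d\ge2$ we do not determine the exact order of $\mathcal R_n(B)$.

## 3 A toy example

Fix $k\ge2$, a hidden word $a\in\{-1,1\}^k$ and $\theta\in[0,1]$. Under $\mathbb P_{a,\theta}$, the labels $Z_t=(J_t,T_t,\sigma_t)$ are i.i.d. The position $J_t$ is uniform on $\{1,\dots,k\}$, and the type $T_t$ is independent of it and uniform on $\{0,1\}$. The sign $\sigma_t\in\{-1,1\}$ is drawn as follows:

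- if $T_t=0$, then $\sigma_t=a_{J_t}$;
- if $T_t=1$, then $\sigma_t=a_{J_t}$ with probability $(1+\theta)/2$.

The task is to decide whether $\theta=0$. An observer who can store the word learns it from the labels of type 0 and then counts agreements among those of type 1. An observer who stores only $b$ letters can use a fraction $b/k$ of the labels, and so needs about $k/(b\theta^2)$ of them. There are many other strategies, such as storing noisy labels or sums of them and checking them later. The next result covers all of them.

A *machine with $W$ states* is a deterministic recursion $M_t=\Phi_t(M_{t-1},Z_t)$ on a set of $W\ge2$ elements, where neither the maps nor the initial state depend on $(a,\theta)$.

**Proposition 4.** *For every machine with $W$ states, every $N\ge1$ and every $0\le\theta\le1/k$, the laws of $M_N$ satisfy*
$$2^{-k}\sum_a d_{TV}\big(\mathbb P_{a,\theta}^{M_N},\mathbb P_{a,0}^{M_N}\big)\le30\,\theta\sqrt{(1+N/k)\log W}.$$

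The proof works on blocks of $k$ labels. We write the score of a block as a reweighted sum over the positions seen exactly once, plus two martingale transforms. The labels in the block carry no information on the letters of $a$ that enter the first sum. The martingale transforms have centred coefficients, of which the machine can remember little.

## 4 Preliminary lemmas

A random vector $V$ is called *$s^2$-subgaussian* if $\mathbb Ee^{\langle v,V\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. The first lemma is standard; see [2] for its use in bounding Fisher information.

**Lemma 1.** *If $V$ is $s^2$-subgaussian and $M$ takes at most $W$ values, then $\mathbb E\|\mathbb E[V|M]\|^2\le2s^2\log W$.*

*Proof of Lemma 1.* Let $p_m=\mathbb P(M=m)>0$ and $v_m=\mathbb E[V|M=m]$. Jensen's inequality gives $p_me^{\langle v,v_m\rangle}\le e^{s^2\|v\|^2/2}$. Taking $v=v_m/s^2$, we get $\|v_m\|^2\le2s^2\log(1/p_m)$. It remains to average over $m$. □

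**Lemma 2.** *Let a machine with $W$ states read independent variables $Z_1,\dots,Z_k$ from a fixed initial state. Let $V_{t-1}$ be an $s^2$-subgaussian function of $Z_1,\dots,Z_{t-1}$. Let $\eta_t$ be a centred function of $Z_t$ with covariance matrix at most $(\kappa/k)\mathrm{Id}$. Then*
$$\Big\|\,\mathbb E\Big[\sum_{t=1}^k\langle V_{t-1},\eta_t\rangle\,\Big|\,M_k\Big]\Big\|_2^2\le2\kappa s^2\log W.$$

*Proof of Lemma 2.* Put $\bar V_{t-1}=\mathbb E[V_{t-1}|M_{t-1}]$. Both $\eta_t$ and $M_k$ are functions of $(M_{t-1},Z_t,\dots,Z_k)$. Conditioning first on this vector gives
$$\mathbb E[\langle V_{t-1},\eta_t\rangle|M_k]=\mathbb E[\langle\bar V_{t-1},\eta_t\rangle|M_k].$$
The variables $\langle\bar V_{t-1},\eta_t\rangle$ are martingale differences. Hence the squared norm is at most $(\kappa/k)\sum_t\mathbb E\|\bar V_{t-1}\|^2$, and Lemma 1 applies. □

In the setting of Section 3, let $(e_j)$ be the canonical basis of $\mathbb R^k$ and put
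$$\xi_t=T_t\sigma_te_{J_t},\qquad S=\sum_{t=1}^k\langle a,\xi_t\rangle.$$

**Lemma 3.** *For a machine with $W$ states started at $m$, let $I(a,m)=\|\mathbb E[S|M_k]\|_2^2$, computed under $\mathbb P_{a,0}$. Then*
$$2^{-k}\sum_a\max_mI(a,m)\le800\log W.$$

*Proof of Lemma 3.* Products of vectors are taken coordinatewise. Let $\gamma=1-1/k$, so that $\gamma^{-k}\le4$. Define vectors $\chi_t$, $G_t$ and $H_t$ by
$$\chi_{t,j}=\gamma^{-1}\mathbf 1_{J_t\ne j},\qquad G_t=\prod_{s\le t}\chi_s,\qquad H_t=\sum_{s\le t}\xi_s\prod_{i\le t,\ i\ne s}\chi_i,$$
with $G_0=\mathbf 1$ and $H_0=0$. Since $H_t=\chi_tH_{t-1}+G_{t-1}\xi_t$, summation over $t$ gives
$$S=\sum_{t=1}^k\langle\mathbf 1-G_{t-1},a\xi_t\rangle+\sum_{t=1}^k\langle H_{t-1},a(\mathbf 1-\chi_t)\rangle+\langle a,H_k\rangle=:S_1+S_2+S_3. \tag{4.1}$$

*The term $S_1$.* The coordinate $G_{t,j}$ lies in $[0,4]$, has mean 1, and is a nonincreasing function of the number of visits to $j$. Occupancy numbers are negatively associated [7]. In particular, for nonnegative functions of distinct occupancy numbers, all monotone in the same direction, the expectation of the product is at most the product of the expectations.

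With Hoeffding's lemma, this gives $\mathbb Ee^{\langle v,\mathbf 1-G_t\rangle}\le e^{2\|v\|^2}$ when all coordinates of $v$ have the same sign. Splitting a general $v$ by sign and using the Cauchy–Schwarz inequality, we find that $\mathbf 1-G_t$ is 8-subgaussian. The vector $a\xi_t$ is centred with covariance $\mathrm{Id}/(2k)$. By Lemma 2, for all $a$ and $m$,
$$\|\mathbb E[S_1|M_k]\|_2^2\le8\log W. \tag{4.2}$$

*The term $S_2$.* Let $\mathcal D=(J_t,T_t)_{t\le k}$. The coordinate $H_{t,j}$ vanishes unless $j$ has been visited exactly once up to time $t$, by a label of type 1. In that case it equals $\gamma^{1-t}$ times the sign of that label. Given $\mathcal D$, these signs are independent and symmetric, so $H_t$ is 16-subgaussian.

The vector $\mathbf 1-\chi_t=\gamma^{-1}(e_{J_t}-\mathbf 1/k)$ is centred with covariance at most $(4/k)\mathrm{Id}$. By Lemma 2, for all $a$ and $m$,
$$\|\mathbb E[S_2|M_k]\|_2^2\le128\log W. \tag{4.3}$$

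*The term $S_3$.* Let $\mathcal J=\mathcal J(\mathcal D)$ be the set of positions visited exactly once in the block, by a label of type 1. Let $\varsigma\in\{-1,1\}^{\mathcal J}$ be the signs of these labels. Write $a'$ and $a''$ for the restrictions of $a$ to $\mathcal J$ and to its complement. Then $S_3=\gamma^{1-k}\langle a',\varsigma\rangle$. Put
$$u=\mathbb E[\varsigma|M_k,\mathcal D],\qquad\Gamma_m=\mathbb E[uu^\top|\mathcal D].$$
By Jensen's inequality,
$$\|\mathbb E[S_3|M_k]\|_2^2\le16\,\mathbb E_{\mathcal D}\langle a',\Gamma_ma'\rangle.$$

The law of $\mathcal D$ does not depend on $a$. Given $\mathcal D$, the law of the labels under $\mathbb P_{a,0}$ does not depend on $a'$. Hence $\Gamma_m$ depends only on $(m,\mathcal D,a'')$. Moreover $0\le\Gamma_m\le\mathrm{Id}$, and $\operatorname{tr}\Gamma_m\le2\log W$ by Lemma 1.

Fix $(\mathcal D,a'')$, let $a'$ be uniform, and let $Y$ be an independent standard Gaussian vector. Then
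$$\mathbb Ee^{\langle a',\Gamma_ma'\rangle/4}=\mathbb Ee^{\langle a',\Gamma_m^{1/2}Y\rangle/\sqrt2}\le\mathbb Ee^{\langle Y,\Gamma_mY\rangle/4}=\det(\mathrm{Id}-\Gamma_m/2)^{-1/2}\le e^{\operatorname{tr}\Gamma_m/2}\le W.$$
There are $W$ initial states, so $\mathbb E\max_m\langle a',\Gamma_ma'\rangle\le4\log(W^2)$. Averaging over $(\mathcal D,a'')$ yields
$$2^{-k}\sum_a\max_m\|\mathbb E[S_3|M_k]\|_2^2\le128\log W. \tag{4.4}$$
The lemma follows from (4.1)–(4.4), since $3(8+128+128)\le800$. □

The last two lemmas are used for the upper bounds.

**Lemma 4.** *Assume (A1) and (A2). There is a recursion with $O(\log n)$ bits such that, outside an event of probability $O(1/n)$, the following holds for all $n/2<t\le n$: $\|\varepsilon_t\|\le n$, and the state at time $t$ contains $n^{-10}\lfloor n^{10}\varepsilon_t\rfloor$, with the integer part taken coordinatewise.*

*Proof of Lemma 4.* Let $\mathsf L$ be the lag operator and let $p$ bound the degrees of $A$ and $D$. Solve $D(\mathsf L)\varepsilon_t=A(\mathsf L)X_t$ recursively for $\varepsilon_t$, replacing values with nonpositive index by zero. Round stored numbers to multiples of $n^{-d-21}$, and stop if one exceeds $n^2$ in absolute value. This needs $O(\log n)$ bits.

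By Chebyshev's inequality, with probability $1-O(1/n)$ we have $\|X_t\|,\|\varepsilon_t\|\le n$ for $-p<t\le n$. On this event, the error $\Delta_t$ on $\varepsilon_t$ is $O(n)$ for $t\le p$ and satisfies $D(\mathsf L)\Delta_t=O(n^{-d-21})$ afterwards. By (A1), $\|\Delta_t\|\lesssim ne^{-ct}+n^{-d-21}$. So the recursion does not stop, and $\|\Delta_t\|\le n^{-d-20}$ for $t>n/2$.

The integer part is then correct unless a coordinate of $\varepsilon_t$ lies within $n^{-d-20}$ of $n^{-10}\mathbb Z$. Inside $[-n,n]^d$, such points have volume $O(n^{-10})$. Since $g\le L$, a union bound concludes. □

For $d=1$, write $\varphi(\lambda)=\mathbb Ee^{i\lambda\varepsilon_0}$.

**Lemma 5.** *Assume (A1), (A2) and $d=1$. Fix $j_*\ge0$ and let $Y_t=\sum_{j\ge j_*}c_j\varepsilon_{t-j}$. Uniformly in $\lambda\in\mathbb R$, $N\ge1$ and $g\in\mathcal G$,*
$$\mathbb E\Big|\frac1N\sum_{t=1}^Ne^{i\lambda Y_t}-\mathbb Ee^{i\lambda Y_0}\Big|^2\lesssim\frac1N.$$

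*Proof of Lemma 5.* We first show that $|\varphi(\lambda)|\le\kappa<1$ for $|\lambda|\ge1$, with $\kappa$ depending only on $L$. For a suitable phase $\alpha$, we have $1-|\varphi(\lambda)|=\mathbb E[1-\cos(\lambda\varepsilon_0-\alpha)]$. The interval $[-2\sqrt L,2\sqrt L]$ has probability at least $3/4$. The points $u$ of this interval for which $\lambda u-\alpha$ is within $s$ of $2\pi\mathbb Z$ have measure $O(s)$, hence probability at most $1/4$ for a small fixed $s$. Thus $1-|\varphi(\lambda)|\ge(1-\cos s)/2$.

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$. The difference $\mathbb E[e^{i\lambda Y_t}|\mathcal F_{t-l}]-\mathbb E[e^{i\lambda Y_t}|\mathcal F_{t-l-1}]$ vanishes for $l<j_*$. For $l\ge j_*$, its $L^2$ norm is at most
$$\delta_l=\min(1,\sqrt L|c_l\lambda|)\prod_{j_*\le j<l}|\varphi(c_j\lambda)|.$$
For fixed $l$, these differences are orthogonal in $t$. It is therefore enough to show that $\sum_l\delta_l\lesssim1$.

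Let $p=\max(1,\deg A)$ and $l_0=\max(j_*,1+\deg D)$. Let $l_1\ge l_0$ be the first index that starts a run of $p$ consecutive indices $j$ with $|c_j\lambda|<1$. For $l_0\le l\le l_1$ we have $\delta_l\le\kappa^{\lfloor(l-l_0)/p\rfloor}$. From $l_0$ on, $(c_j)$ obeys a stable linear recurrence of order $p$, so $\delta_{l_1+i}\lesssim|c_{l_1+i}\lambda|\lesssim e^{-ci}$ for $i\ge0$. At most $1+\deg D$ terms remain, each at most 1. □

## 5 Proofs of the main results

In the upper bounds, the procedure reads the rounded innovations supplied by Lemma 4, of which there are at least $n/2$. Its output is projected onto $[0,L]$. This does not increase the error, and an event of probability $O(1/n)$ then contributes $O(1/n)$ to the risk.

When $r=2$, we use disjoint innovations to form independent copies of $U=\varepsilon_1$ and $V=x-\rho\varepsilon_2$. Both have bounded densities, and $U-V$ has the law of $X_0-x$. For $N$ copies of each, Hoeffding's decomposition gives
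$$\mathbb V\Big[\frac1{N^2}\sum_{s,t\le N}\phi(U_s,V_t)\Big]\le\frac{\|\mathbb E[\phi|U]\|_2^2+\|\mathbb E[\phi|V]\|_2^2}N+\frac{\mathbb E\phi^2}{N^2}. \tag{5.1}$$

From now on, $K(u)=\frac3{8\pi}\big(\frac{\sin(u/4)}{u/4}\big)^4$. This is an even density with $K(u)\lesssim(1+|u|)^{-4}$. Its Fourier transform $\hat K$ is positive on $(-1,1)$ and zero elsewhere.

**Proof of Proposition 1.** Store the rounded innovations. Use the statistic in (5.1) with $N=\lfloor n/4\rfloor$, $h=n^{-2/(d+4)}$ and $\phi(u,v)=h^{-d}\prod_i(1-|u_i-v_i|/h)_+$. The bias is $O(h^2)$ by (A2), and the variance is $O(n^{-1}+n^{-2}h^{-d})$. Rounding changes the result by $O(n^{-10}h^{-d-1})=O(n^{-8})$. □

**Proof of Proposition 2.** We store a histogram on one short window at a time, and average over shifts of the grid as in Scott [17]. Put
$$b=\Big\lfloor\min\Big(\frac B{4L+2},\,n^{1/4}\Big)\Big\rfloor,\qquad k=\lceil(nb)^{1/5}\rceil\ge b,\qquad m=\frac{nb}{24k^2}\asymp k^3.$$
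For $l\in\mathbb Z$, let $w_l=[lb/k,(l+1)b/k)$, $y_l=1+|l|b/k$ and $p_l=\mathbb P(U\in w_l)$. Call $l$ *active* if $y_l^2\le m$, and in that case set $m_l=\lceil m/y_l^2\rceil$.

For each active $l$ and each $1\le i\le m_l$, we run one round. It reads $k$ fresh copies of $U$, then $k$ fresh copies of $V$, and computes
$$\hat\theta_{l,i}=\frac1{k^2}\sum_{s,t\le k}\phi_{l,i}(U_s,V_t),\qquad\phi_{l,i}(u,v)=k\,\mathbf 1_{u\in w_l}\,\mathbf 1\{\lfloor ku+i/m_l\rfloor=\lfloor kv+i/m_l\rfloor\}.$$
The estimator is $\hat f_n=\sum_{l\text{ active}}m_l^{-1}\sum_i\hat\theta_{l,i}$. Since $m_l\le2m/y_l^2$ and $\sum_ly_l^{-2}\le3k/b$, it uses at most $12k^2m/b=n/2$ innovations.

*Bias.* On $\{U\in w_l\}$ we have $y_l\le2+|U|$. Therefore
$$\sum_{l\text{ active}}\frac{p_l}{m_l}+\sum_{l\text{ inactive}}p_l\le\frac{\mathbb E(2+|U|)^2}m\lesssim\frac1m. \tag{5.2}$$
The shifts $o\in\mathbb R/\mathbb Z$ with $\lfloor ku+o\rfloor=\lfloor kv+o\rfloor$ form an arc of length $(1-k|u-v|)_+$. Hence
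$$\Big|\frac1{m_l}\sum_i\phi_{l,i}(u,v)-k(1-k|u-v|)_+\mathbf 1_{u\in w_l}\Big|\le\frac k{m_l}\mathbf 1_{u\in w_l}\mathbf 1_{|u-v|\le1/k}.$$
Since $V$ has a bounded density, (5.2) and (A2) give
$$\mathbb E\hat f_n=\mathbb E[k(1-k|U-V|)_+]+O(1/m)=f(x)+O(k^{-2}).$$

*Variance.* We have $0\le\phi_{l,i}\le k$ and $\mathbb E\phi_{l,i}\lesssim p_l$. Both conditional expectations of $\phi_{l,i}$ are bounded by a constant. So (5.1) gives $\mathbb V[\hat\theta_{l,i}]\lesssim p_l/k$. The rounds are independent, and (5.2) yields $\mathbb V[\hat f_n]\lesssim1/(km)\asymp k^{-4}$. The mean square error is thus $O((nb)^{-4/5})=O((nB)^{-4/5}+n^{-1})$.

*Memory.* In the first half of a round, we keep the histogram of those $U_s$ that fall in $w_l$. It has at most $b+1$ cells. Its total count is binomial with mean at most $Lb$, so it exceeds $N_*=\lceil2Lb+2\log n\rceil$ with probability at most $n^{-2}$. We stop if this happens. The histograms with total at most $N_*$ can be coded on $N_*+b+1$ bits.

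In the second half, each $V_t$ adds the count of its cell to an integer register. A further register accumulates $\hat f_n$ with precision $n^{-3}$. The clock determines $l$ and $i$. In all we use $(2L+1)b+O(\log n)\le B$ bits if $C_0$ is large.

Finally, each innovation is only compared with $O(b)$ deterministic thresholds. So rounding the innovations changes none of the counts, outside an event of probability $O(bn^{-9})$. □

**Proof of Proposition 3.** Let $0<j_1<j_2$ be the first two positive indices with $c_j\ne0$, and let $Y_t$ be as in Lemma 5 with $j_*=j_2$. Then
$$\mathbb Ee^{i\lambda X_0}=\varphi(\lambda)\,\varphi(c_{j_1}\lambda)\,\mathbb Ee^{i\lambda Y_0},\qquad|\mathbb Ee^{i\lambda Y_0}|\le|\varphi(c_{j_2}\lambda)|. \tag{5.3}$$
Put $k=n^{1/4}$, $\tau=n^{3/8}$ and $\lambda_l=2\pi l/\tau$. Sums over $l$ run over the $O(n^{5/8})$ indices with $|\lambda_l|\le k$. By Poisson's formula,
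$$F:=\frac1\tau\sum_l\hat K(\lambda_l/k)e^{-i\lambda_lx}\,\mathbb Ee^{i\lambda_lX_0}=\sum_{j\in\mathbb Z}\mathbb E\big[kK(k(X_0-x+j\tau))\big]. \tag{5.4}$$
The term $j=0$ is $f(x)+O(k^{-2})$. The sum of the other terms is at most a constant times $k^{-3}\tau^{-4}+k\,\mathbb P(|X_0-x|>\tau/2)\lesssim k\tau^{-2}$. Hence $F=f(x)+O(n^{-1/2})$.

Define
$$\mu_l=|\varphi(\lambda_l)|^2+|\varphi(c_{j_1}\lambda_l)|^2+|\varphi(c_{j_2}\lambda_l)|^2+1/k.$$
The function $\varphi$ is $\sqrt L$-Lipschitz, and $\int|\varphi|^2\le2\pi L$. Comparing the sum with an integral gives
$$\frac1\tau\sum_l\mu_l\lesssim1+k\tau^{-2}\lesssim1. \tag{5.5}$$

*The procedure.* We treat the frequencies one after another and share the time among them as in Neyman allocation. Let $N_*=\lceil n^{1/3}\rceil$. At frequency $\lambda_l$ we do the following, always with fresh innovations.

1. From a pilot segment of $N_*$ innovations, compute $\hat\mu_l$ by replacing $\varphi$ with the empirical characteristic function in the definition of $\mu_l$. Set $N_l=\lceil c_*n\hat\mu_l/\tau\rceil$, where $c_*$ is a small constant.
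2. Estimate $\varphi(\lambda_l)$ and $\varphi(c_{j_1}\lambda_l)$ by empirical means over two segments of length $N_l$.
3. Pass a segment of length $N_*+N_l$ through the stable rational filter $D(z)/A(z)-1-c_{j_1}z^{j_1}$, started from zero. Average $e^{i\lambda_ly}$ over its last $N_l$ outputs $y$.
4. Multiply the three means, and add the corresponding term of (5.4) to a running total.

The output is the real part of the total, or 0 if the data run out. A bounded number of registers suffices. Each is polynomially bounded in $n$ and is kept with precision $n^{-10}$, so the memory is $O(\log n)$ bits.

*The risk.* For the analysis, continue the stream of innovations indefinitely. By Hoeffding's inequality and a union bound, all pilot means are within $k^{-1/2}/10$ of their targets, except with probability $O(ne^{-cn^{1/12}})$. On this event $\mu_l/2\le\hat\mu_l\le2\mu_l$ for all $l$. By (5.5), the number of innovations used is then at most $O(n^{23/24})+Cc_*n$, which is below $n/2$ for $c_*$ small.

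Each $N_l$ is a function of its own pilot segment, which precedes the segments whose lengths it sets. So, given all pilot segments, the other segments are independent i.i.d. samples from $g$. We may replace rounded values in these segments by exact ones, and complete each segment in step 3 by an independent infinite past. By (A1), this changes the total by $O(1/n)$ in $L^2$.

Now condition on pilot segments in the event above. The three means at $\lambda_l$ are independent and unbiased for the three factors in (5.3), whose squared moduli are at most $\mu_l$. By Lemma 5, their variances are at most $v_l=C\tau/(n\mu_l)$. Since $\mu_l\ge1/k$ and $\tau k^2\le n$, we have $v_l\lesssim\mu_l$. The variance of their product is therefore at most
$$3v_l(\mu_l+v_l)^2\lesssim\tau\mu_l/n.$$
Different frequencies are conditionally independent. So the total has mean $F$ and variance $O\big(\sum_l\mu_l/(n\tau)\big)$, which is $O(1/n)$ by (5.5). □

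**Proof of Proposition 4.** Add idle steps and cut the stream into $\lceil N/k\rceil$ blocks of length $k$. On one block, the likelihood ratio of $\mathbb P_{a,\theta}$ with respect to $\mathbb P_{a,0}$ is
$$\prod_{t=1}^k(1+\theta\langle a,\xi_t\rangle)=1+\theta S+R.$$
By orthogonality under $\mathbb P_{a,0}$,
$$\mathbb ER^2=(1+\theta^2/2)^k-1-k\theta^2/2\le k^2\theta^4\le\theta^2.$$
If the block starts in state $m$, the $\chi^2$ divergence between the two laws of its final state is
$$\|\mathbb E[\theta S+R|M_k]\|_2^2\le2\theta^2(I(a,m)+1).$$

Under both laws, the states at the ends of the blocks form a Markov chain. We apply the chain rule for the Kullback–Leibler divergence, bound each term by the largest $\chi^2$ divergence over $m$, and use Lemma 3 in each block. This gives
$$2^{-k}\sum_a\mathrm{KL}\big(\mathbb P_{a,\theta}^{M_N}\,\|\,\mathbb P_{a,0}^{M_N}\big)\le2\theta^2(1+N/k)(800\log W+1).$$
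The inequalities of Pinsker and Jensen conclude. □

For the lower bounds we use Le Cam's two-point argument. If two elements of $\mathcal G$ give values of $f(x)$ at distance $\Delta$, and the corresponding laws of $\hat f_n$ are within $1/2$ in total variation, then one of the two risks is at least $\Delta^2/16$.

**Proof of Theorem 1.** Adding $x/(1+\rho)$ to the innovations translates the series by $x$. So we may take $x=0$. Put
$$\nu=\lceil(nB)^{1/(d+4)}\rceil,\qquad k=\nu^d.$$
Since $B\le n^{4/d}$, we have $k\lesssim n$. We index the letters of $a\in\{-1,1\}^k$ by $j\in\{1,\dots,\nu\}^d$.

*Step 1: the innovation densities.* Fix $\omega\ge2$ with $|\rho|(\omega+1)<\omega-1$. Let
$$K_d(v)=\prod_iK(v_i),\qquad\Psi(v)=K_d(v)\cos(\omega v_1),\qquad g_0(u)=\prod_i\frac2{\pi(1+u_i^2)^2}.$$
Then $\int\Psi=0$, and $g_0$ is a density with finite second moment. Define
$$b(u)=\sum_jK_d(\nu u-8j),\qquad\psi_a(u)=\sum_ja_j\Psi(\nu u-8j).$$
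For any function $h$, write $\tilde h(u)=|\rho|^dh(-\rho u)$ and $h^\rho(u)=|\rho|^{-d}h(u/\rho)$.

The function $b$ is a density, and $|\psi_a|\le b$. The decay of $K$ gives $b+\tilde b\lesssim g_0$, uniformly in $\nu$. Choose a constant $0<\beta\le1/4$ with $\beta(b+2\tilde b)\le g_0$. For $0\le\theta\le1$, set
$$g_{a,\theta}=g_0+\beta\psi_a+\beta\theta\tilde\psi_a.$$
This is a density bounded by $2g_0$.

*Step 2: the marginal densities.* By Plancherel's formula,
$$\|\psi_a\|_2^2=\frac1{(2\pi)^dk}\int|\hat\Psi(\lambda)|^2\Big|\sum_ja_je^{8i\langle j,\lambda\rangle}\Big|^2d\lambda\asymp1 \tag{5.6}$$
for every $a$. Indeed, the last factor of the integrand has period $\pi/4$ in each variable and mean $k$. The function $\hat\Psi$ is bounded, has compact support, and is bounded below on the cube of side 1 centred at $(\omega,0,\dots,0)$.

Let $E=[\nu(\omega-1),\nu(\omega+1)]$. On the supports of the Fourier transforms of $\tilde\psi_a$, $\psi_a$ and $\psi_a^\rho$, the number $|\lambda_1|$ lies in $|\rho|E$, $E$ and $|\rho|^{-1}E$ respectively. These three intervals are disjoint. Also $(\tilde\psi_a)^\rho=\check\psi_a$, where $\check\psi_a(u)=\psi_a(-u)$. Hence only one convolution of two oscillating terms survives in the marginal density $f_{a,\theta}=g_{a,\theta}*g_{a,\theta}^\rho$:
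$$f_{a,\theta}=g_0*g_{a,\theta}^\rho+(g_{a,\theta}-g_0)*g_0^\rho+\beta^2\theta\,\psi_a*\check\psi_a. \tag{5.7}$$
The first two terms have uniformly bounded second derivatives, because $g_0$ does. By (5.6) and the location of the spectrum, those of the third term are $O(\theta\nu^2)$. Thus $g_{a,\theta}\in\mathcal G$ for $0\le\theta\le\nu^{-2}$, since $L$ is large.

It also follows from (5.7) that
$$f_{a,\theta}(0)-f_{a,0}(0)=\theta\Big(\beta^2\|\psi_a\|_2^2+\beta\,g_0*\check\psi_a(0)+\beta\,\tilde\psi_a*g_0^\rho(0)\Big).$$
By Plancherel's formula and (5.6), the last two terms are at most $C\big(\int_{|\lambda_1|\ge c\nu}|\hat g_0|^2\big)^{1/2}$ in absolute value, which tends to 0. For large $n$ and every $a$, we get
$$f_{a,\theta}(0)-f_{a,0}(0)\gtrsim\theta. \tag{5.8}$$

*Step 3: simulation from the toy example.* For $\sigma=\pm1$, the function
$$h_{j,\sigma}(u)=k\big(K_d(\nu u-8j)+\sigma\Psi(\nu u-8j)\big)$$
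is a density. Fix $\theta_0\ge0$ and $0\le\theta\le1/k$ with $\theta_0+\theta\le1$. We turn a label $(j,T,\sigma)$ into an innovation as follows.

- If $T=0$, draw it from $h_{j,\sigma}$ with probability $2\beta$, and from $\tilde h_{j,\sigma}$ with probability $2\beta\theta_0$.
- If $T=1$, draw it from $\tilde h_{j,\sigma}$ with probability $2\beta$.
- In all remaining cases, draw it from the density proportional to $g_0-\beta b-\beta(1+\theta_0)\tilde b$.

The use of exact labels to move the base point to $\theta_0$ adapts the correlation shift of [9]. The rule does not involve $a$ or $\theta$. Under $\mathbb P_{a,\theta}$, its output has density
$$\beta(b+\psi_a)+\beta\theta_0(\tilde b+\tilde\psi_a)+\beta(\tilde b+\theta\tilde\psi_a)+g_0-\beta b-\beta(1+\theta_0)\tilde b=g_{a,\theta_0+\theta}.$$
So we can write $\varepsilon_t=\Xi(Z_t,\zeta_t)$ for $1-q\le t\le n$. Here the $\zeta_t$ are i.i.d. uniform variables independent of the labels, and $\Xi$ does not depend on $(a,\theta)$.

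Take any procedure with $B$ bits, and fix its seed and all the $\zeta_t$. By (2.2), $X_t$ is then a function of $(Z_t,Z_{t-q})$. The state $M_t$, together with the last $q$ labels, evolves as a machine with $W\le2^B(4k)^q$ states that reads $n+q$ labels. Since $B\ge\log_2n$ and $k\lesssim n$, we have $\log W\lesssim B$.

Let $Q_{a,\theta}$ be the law of $\hat f_n$ when $g=g_{a,\theta}$. We apply Proposition 4 and integrate over the fixed variables, using the convexity of total variation. This gives
$$2^{-k}\sum_ad_{TV}(Q_{a,\theta_0+\theta},Q_{a,\theta_0})\le C\theta\sqrt{nB/k}. \tag{5.9}$$

*Step 4: conclusion.* Let $\delta=c\nu^{-2}$ with $c\le1$ small. Cut $[0,\delta]$ into intervals of length at most $1/k$ and add the inequalities (5.9). We obtain
$$2^{-k}\sum_ad_{TV}(Q_{a,\delta},Q_{a,0})\le Cc\sqrt{nB/\nu^{d+4}}\le\frac12.$$
Some word $a$ therefore satisfies $d_{TV}(Q_{a,\delta},Q_{a,0})\le1/2$. By (5.8) and the two-point argument, the risk at $g_{a,0}$ or at $g_{a,\delta}$ is at least of order $\delta^2\asymp(nB)^{-4/(d+4)}$. □

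**Proof of Theorem 2.** We first show that $\mathcal R_n(B)\gtrsim1/n$ for every $r$ and $B$. Let $s=\sum_jc_j=D(1)/A(1)\ne0$. Take Gaussian innovations with variance 1 and mean either $(x+1)/s$ or $(x+1)/s+cn^{-1/2}$. The two values of $f(x)$ differ by order $cn^{-1/2}$. The covariance matrix of $(X_1,\dots,X_n)$ is at least $\min_{|z|=1}|D(z)/A(z)|^2\,\mathrm{Id}$, so the Kullback–Leibler divergence between the two sample laws is $O(c^2)$. For small $c$, the two-point argument applies.

For $r\ge3$, this bound and Proposition 3 give the result.

For $r=2$, the upper bound is Proposition 2. The lower bound follows from Theorem 1 if $B\le n^{1/4}$, and from the bound $1/n$ otherwise.

The case $r=1$ is classical. Counting the observations within $n^{-1/5}$ of $x$ gives the upper bound with $O(\log n)$ bits. For the lower bound, let $\psi$ be smooth and compactly supported, with $\int\psi=0$ and $\psi(0)=1$. Add $h^2\psi((\cdot-x)/h)$, with $h=cn^{-1/5}$, to the $\mathcal N(x,1)$ density. The value at $x$ changes by $h^2$, and the divergence between the sample laws is $O(nh^5)=O(c^5)$. The two-point argument gives $\mathcal R_n(B)\gtrsim n^{-4/5}$. □

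## References

[1] A. Aboubacar and M. El Machkouri. Recursive kernel density estimation for time series. Manuscript dated March 2, 2020.

[2] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, 21, 2020.

[3] T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[4] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, and J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[5] M. Crouch, A. McGregor, G. Valiant, and D. P. Woodruff. Stochastic streams: sample complexity vs. space complexity. *Proc. European Symposium on Algorithms*, 2016.

[6] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. Communication and memory efficient testing of discrete distributions. *Proc. Conference on Learning Theory*, 2019.

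[7] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms*, 13:99–124, 1998.

[8] E. W. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 89:517–525, 1994.

[9] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *Proc. ACM Symposium on Theory of Computing*, 2019.

[10] P. Hall and P. Patil. On the efficiency of on-line density estimators. *IEEE Trans. Inform. Theory*, 40:1504–1512, 1994.

[11] A. Mokkadem. Mixing properties of ARMA processes. *Stochastic Process. Appl.*, 29:309–315, 1988.

[12] A. Mokkadem, M. Pelletier, and Y. Slaoui. The stochastic approximation method for the estimation of a multivariate probability density. *J. Statist. Plann. Inference*, 139:2459–2478, 2009.

[13] M. Quan and Z. Lin. Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

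[14] A. Saavedra and R. Cao. Rate of convergence of a convolution-type estimator of the marginal density of a MA(1) process. *Stochastic Process. Appl.*, 80:129–155, 1999.

[15] A. Schick and W. Wefelmeyer. Root $n$ consistent and optimal density estimators for moving average processes. *Scand. J. Statist.*, 31:63–78, 2004.

[16] A. Schick and W. Wefelmeyer. Uniformly root-$n$ consistent density estimators for weakly dependent invertible linear processes. *Ann. Statist.*, 35:815–843, 2007.

[17] D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.*, 13:1024–1040, 1985.

[18] Z. Wu, Z. Wang, and M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540.
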